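# The Number of Tariffs Needed to Coordinate Large Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $N$ price-taking participants with nonconvex costs who affect a smooth convex social cost through $M$ common goods. At the optimal dual price, some combination of best responses is nearly optimal, but others may be very poor. We ask how many distinct linear prices, or tariffs, a fully informed coordinator must assign so that *every* combination of best responses is nearly optimal. Carathéodory's theorem gives $M+1$. We prove that $d+1$ suffice, where $d$ is the largest facial depth of a single participant's convexified set of tied impacts. This depth is at most the dimension of the set, so two tariffs coordinate binary decisions for any number of goods. For $N\ge M\ge d\ge1$, the worst-case loss with $K$ tariffs is, up to absolute constants,

$$\beta D^2\Big[N^2\Big(\frac1K-\frac1{d+1}\Big)_++M\Big],$$

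where $\beta$ is the smoothness constant and $D$ bounds the diameters of the tie sets. For $K\ge d+1$ it is exactly $\beta MD^2/8$, the same as with fully personalized prices. The proofs rest on a simultaneous Carathéodory theorem for Minkowski sums. For explicitly listed finite action sets, we compute the tariffs in polynomial time from a rational solution of the convexified problem.

**Keywords:** nonconvex optimization, price of anarchy, coordination, Carathéodory theorem, Shapley-Folkman lemma.

## 1 Introduction

Large systems are often steered by prices. An electricity supplier, for example, posts a price for each hour, and each customer decides when to run its equipment. If many customers are indifferent between the same schedules, they may all choose the same one and create a new peak. A familiar remedy is to divide the customers into a few classes with slightly different tariffs. This work determines how many classes are needed.

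Consider the problem

$$\text{minimize }\Big\{F(x)=\sum_{i=1}^N p_i(x_i)+f\Big(\sum_{i=1}^N g_i(x_i)\Big)\Big\},\qquad\text{subject to } x_i\in\mathcal X_i,\quad i=1,\dots,N.\tag{1}$$

Each $\mathcal X_i$ is a nonempty compact set. The private cost $p_i:\mathcal X_i\to\Re$ and the impact $g_i:\mathcal X_i\to\Re^M$ are continuous. Except in Theorem 3, the social cost $f:\Re^M\to\Re$ is convex with a $\beta$-Lipschitz gradient. A participant who faces a price $\mu\in\Re^M$ chooses a *best response*, that is, a minimizer of $p_i(x_i)+\mu^Tg_i(x_i)$.

Wang [17] showed that, at the optimal dual price $\mu^*$, some combination of best responses solves (1) up to an error that does not grow with $N$. She also showed that another combination can lose $\Omega(N^2)$. Her method therefore includes a coordination step, in which a central authority selects an action for each participant. We ask the question:

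> How many distinct prices are needed to replace this step, so that the participants may break all remaining ties as they wish?

Applying Carathéodory's theorem to the aggregate shows that $M+1$ prices are enough. This is unsatisfactory when the goods are indexed by hours and locations, since $M$ is then large even if every individual decision is simple. We find that the answer depends only on the individual decisions. Let $d$ be the largest facial depth of the convex hull of one participant's best-response impacts at $\mu^*$. For finite action sets, this is the dimension of the hull. We prove the following.

1. With $d+1$ tariffs, arbitrarily close to $\mu^*$, every combination of best responses loses at most $\beta MD^2/8+\epsilon$ for any prescribed $\epsilon>0$ (Theorem 2). A version holds for hard constraints with a strictly feasible point (Theorem 3).
2. With $d$ tariffs, the loss can be $\Omega(N^2)$. For $N\ge M\ge d\ge1$, we determine the worst-case loss for every number of tariffs within a factor of 8, and exactly from $d+1$ tariffs onward (Theorem 5).
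3. For explicit finite action sets, the tariffs and classes can be obtained from a rational solution of the convexified problem by solving $d+1$ linear programs (Theorem 6).

The coordinator knows the data and assigns the classes. Some such dependence on the data is necessary: classes formed by consecutive indices can require $M+1$ tariffs even when $d=1$ (Example 3).

The geometric difficulty is the following. Each participant separately needs to mix at most $d+1$ actions, but the prices that select these actions differ from one participant to another. We show that the aggregate can be redistributed so that the *same* $d+1$ prices serve everyone (Theorem 1).

The Shapley-Folkman lemma [15] underlies the classical duality gap estimates of Aubin and Ekeland [2]. For smooth aggregative problems, Bonnans et al. [3] improved the dependence on $M$ in Wang's bound from quadratic to linear. Dey and Xu [6] refined the lemma using faces of the summands. These works construct a good allocation and do not limit the number of prices needed to induce it. Our final rounding step is the standard one of Starr [15] and Cassels [4], also used in [3, 6].

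Ties have been studied as an obstacle to coordination by prices. Hsu et al. [7] control them for unit-demand and matroid-based valuations under a genericity assumption. Cummings et al. [5] broadcast a short message after which the agents optimize a regularized objective. We assume no genericity, and each participant minimizes its true cost plus a linear payment. Jin and Li [9] also restrict the number of prices, with revenue as the objective.

On the geometric side, lexicographic selections, and representations by a number of them governed by the ambient dimension, go back to Olech's work on the bang-bang principle [11]. Ito and Lourenço [8] bounded the Carathéodory number of a single convex set by the length of its longest chain of faces. Their bound for compact sets is the case $N=1$ of Theorem 1, and our induction extends their procedure of subtracting one extreme point at a time. One estimate in Theorem 4 uses Maurey's sampling argument [12]; see [1, 16] for approximate Carathéodory theorems for a single set. To our knowledge, the bound $d+1$ for arbitrary Minkowski sums and the resulting trade-off are new.

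**Outline** Section 2 defines tariff schemes and depth. Section 3 proves that $d+1$ tariffs suffice. Section 4 treats fewer tariffs and gives the lower bounds. Section 5 gives the algorithm, and Section 6 concludes.

**Notation** Norms and distances are Euclidean, and $t_+=\max\{t,0\}$. We write $\mathrm{conv}$ for the convex hull and $\mathrm{ri}$ for the relative interior. Sums of sets are Minkowski sums, and a singleton is identified with its element. The standard basis of $\Re^M$ is $e_1,\dots,e_M$. The optimal value of (1) is $F^*$.

## 2 Tariffs and the Dual Problem

Let $\mathcal W_i=\{(p_i(x_i),g_i(x_i))\mid x_i\in\mathcal X_i\}$ and $\mathcal W=\sum_i\mathrm{conv}(\mathcal W_i)$. The convexified problem is

$$Q^*=\min\{c+f(y)\mid(c,y)\in\mathcal W\}.$$

Its value is that of the Fenchel dual in [17], and clearly $Q^*\le F^*$. Fix a minimizer $(c^*,y^*)$ and put $\mu^*=\nabla f(y^*)$. By the first-order condition, $(c^*,y^*)$ minimizes $c+\mu^{*T}y$ over $\mathcal W$.

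Let $\mathcal G_i$ be the set of impacts of participant $i$'s best responses to $\mu^*$. We call $\mathcal G_i$ its *tie set* and write $C_i=\mathrm{conv}(\mathcal G_i)$. A linear function is minimized over a sum term by term, so

$$y^*\in C_1+\dots+C_N.\tag{2}$$

A *dual solution* is a profile $\check x$ of best responses to $\mu^*$. Its aggregate $\check y=\sum_ig_i(\check x_i)$ satisfies

$$\sum_ip_i(\check x_i)+\mu^{*T}\check y=c^*+\mu^{*T}y^*.\tag{3}$$

Smoothness then gives

$$F(\check x)-Q^*=f(\check y)-f(y^*)-\mu^{*T}(\check y-y^*)\le\frac\beta2\|\check y-y^*\|^2.\tag{4}$$

A *scheme with $K$ tariffs* consists of prices $\mu_1,\dots,\mu_K$ and an assignment $\sigma:\{1,\dots,N\}\to\{1,\dots,K\}$. An *outcome* is any profile $x$ in which each $x_i$ is a best response to $\mu_{\sigma(i)}$. The *loss with $K$ tariffs* is

$$L_K=\inf_{\text{schemes}}\ \sup_{\text{outcomes }x}\ \big(F(x)-F^*\big).$$

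The *depth* of a nonempty compact convex set $C$ is the largest $\ell$ for which there is a chain of nonempty faces $E_0\subsetneq E_1\subsetneq\dots\subsetneq E_\ell=C$. Only singletons have depth zero, and a proper face has smaller depth than the set. The depth is at most the dimension, with equality for polytopes. Throughout, $d$ and $D$ are numbers such that

$$\mathrm{depth}(C_i)\le d,\qquad\mathrm{diam}(C_i)\le D,\qquad i=1,\dots,N.$$

The depth can be small however large $M$ is.

- If every participant has at most $q$ actions, we may take $d=q-1$.
- If every $g_i$ is affine and $\mathcal X_i\subset\Re^n$, we may take $d=n$.
- If every $C_i$ is an ellipsoid, of any dimension, we may take $d=1$.

## 3 Bounding the Price of Anarchy with $d+1$ Tariffs

We first reduce the design of tariffs to a question about lexicographic minimization. We then prove the simultaneous Carathéodory theorem and apply it.

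### 3.1 Preliminaries

For a nonempty compact set $S$ and a vector $w$, let $S[w]=\mathrm{argmin}_{y\in S}w^Ty$. For a finite list $\omega=(w_1,\dots,w_s)$, let $S[\omega]=S[w_1]\cdots[w_s]$. The empty list leaves $S$ unchanged, and $(\omega,\omega')$ denotes concatenation.

Put $\mathbf e=(e_1,\dots,e_M)$. A *rule* is a list that ends with $\mathbf e$. A rule selects exactly one point from every nonempty compact subset of $\Re^M$.

**Lemma 1** *Let $S,S_1,\dots,S_N$ be nonempty compact sets, and let $C$ be a nonempty compact convex set.*

*(a) For $\lambda_i\ge0$, we have $(\sum_i\lambda_iS_i)[\omega]=\sum_i\lambda_iS_i[\omega]$. Also, $\mathrm{conv}(S)[\omega]=\mathrm{conv}(S[\omega])$.*

*(b) The set $C[\omega]$ is a face of $C$. For every $y\in C$, there is a list $\omega$ with $y\in\mathrm{ri}\,C[\omega]$. In particular, every extreme point of $C$ is selected by a rule.*

*Proof.* Part (a) and the first claim of (b) are immediate for one vector and follow for lists by iteration. If $y\notin\mathrm{ri}\,C$, some supporting hyperplane at $y$ does not contain $C$ [13, Theorem 11.6]. Thus $y\in C[w]$ for some $w$ with $\dim C[w]<\dim C$, and we repeat. If $y$ is extreme, then $y\in\mathrm{ri}\,C[\omega]$ forces $C[\omega]=\{y\}$, and we append $\mathbf e$. ■

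The next lemma shows that one vector can imitate a list.

**Lemma 2** *Let $S_1,\dots,S_N$ be nonempty compact sets in a Euclidean space, let $\omega=(w_0,\dots,w_s)$, and let $\eta>0$. There is $v\in w_0+\mathrm{span}(w_1,\dots,w_s)$ with $\|v-w_0\|\le\eta$ such that, for all $i$, every point of $S_i[v]$ is within $\eta$ of $S_i[\omega]$.*

*Proof.* We use induction on $s$, the case $s=0$ being trivial. Apply the hypothesis to the sets $S_i[w_0]$, the list $(w_1,\dots,w_s)$ and the tolerance $\eta/2$, and call the resulting vector $v'$.

Take $a_\epsilon\in S_i[w_0+\epsilon v']$ and $a\in S_i[w_0][v']$, where $\epsilon>0$. Then

$$0\le w_0^T(a_\epsilon-a)\le\epsilon\,v'^T(a-a_\epsilon).$$

Hence every limit point of $a_\epsilon$ as $\epsilon\downarrow0$ lies in $S_i[w_0][v']$. By compactness, for all small $\epsilon$ and all $i$, the set $S_i[w_0+\epsilon v']$ lies within $\eta/2$ of $S_i[w_0][v']$. Take $v=w_0+\epsilon v'$ with $\epsilon$ sufficiently small. ■

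We also need the Starr-Cassels rounding argument in the following form.

**Lemma 3** *Let $a_{ij}\in\Re^M$ satisfy $\|a_{ij}-a_{il}\|\le D$ for all $i,j,l$. Let $\bar y\in\sum_i\mathrm{conv}\{a_{i1},\dots,a_{iK}\}$ and $y\in\Re^M$. There is an assignment $\sigma$ with*

$$\Big\|\sum_ia_{i\sigma(i)}-y\Big\|^2\le\|\bar y-y\|^2+\frac{MD^2}4.$$

*Proof.* Take a basic feasible solution of

$$\sum_{i,j}t_{ij}a_{ij}=\bar y,\qquad\sum_jt_{ij}=1\quad(i=1,\dots,N),\qquad t\ge0.\tag{5}$$

It has at most $N+M$ positive entries. If row $i$ has $s_i+1$ of them, then $\sum_is_i\le M$. With $\bar a_i=\sum_jt_{ij}a_{ij}$, we have

$$\sum_jt_{ij}\|a_{ij}-\bar a_i\|^2=\frac12\sum_{j\ne l}t_{ij}t_{il}\|a_{ij}-a_{il}\|^2\le\frac{D^2}2\cdot\frac{s_i}{s_i+1}\le\frac{D^2s_i}4.$$

Put $u_0=\bar y-y$. For $i=1,\dots,N$, choose $\sigma(i)$ to minimize the norm of $u_i=u_{i-1}+a_{i\sigma(i)}-\bar a_i$. Averaging over the choices with weights $t_{ij}$ gives $\|u_i\|^2\le\|u_{i-1}\|^2+D^2s_i/4$. Since $u_N=\sum_ia_{i\sigma(i)}-y$, the result follows. ■

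For rules $\omega_1,\dots,\omega_K$, define

$$\mathcal Z(\omega_1,\dots,\omega_K)=\sum_{i=1}^N\mathrm{conv}\{C_i[\omega_1],\dots,C_i[\omega_K]\}.$$

This is the set of aggregates that can be reached if each participant may be divided among the $K$ rules in its own proportions.

**Lemma 4** *Let $\rho=\mathrm{dist}(y^*,\mathcal Z(\omega_1,\dots,\omega_K))$. There is a dual solution $\check x$, with $\|\check y-y^*\|^2\le\rho^2+MD^2/4$, that has the following property. For every $\eta>0$, there is a scheme with $K$ tariffs, all within $\eta$ of $\mu^*$, whose every outcome $x$ satisfies*

$$\big\|(p_i(x_i),g_i(x_i))-(p_i(\check x_i),g_i(\check x_i))\big\|\le\eta,\qquad i=1,\dots,N.$$

*Consequently, $L_K\le\frac\beta2(\rho^2+MD^2/4)$.*

*Proof.* By Lemma 1(a), the point $a_{ij}=C_i[\omega_j]$ equals $\mathcal G_i[\omega_j]$. Apply Lemma 3 with $y=y^*$ and with $\bar y$ the nearest point of $\mathcal Z$. Let $\check x_i$ be a best response to $\mu^*$ whose impact is $a_{i\sigma(i)}$.

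For a rule $\omega_j=(w_1,\dots,w_s)$, consider the list $((1,\mu^*),(0,w_1),\dots,(0,w_s))$ in $\Re^{1+M}$. If $\sigma(i)=j$, this list selects from $\mathcal W_i$ the single point $(p_i(\check x_i),g_i(\check x_i))$. Lemma 2 replaces the list by a vector $(1,\mu_j)$. The points of $\mathcal W_i[(1,\mu_j)]$ are exactly the cost-impact pairs of best responses to $\mu_j$. This gives the scheme.

The last claim follows from (4), from $Q^*\le F^*$, and from the continuity of $f$ as $\eta\downarrow0$. ■

### 3.2 Main Results on the Number of Tariffs

The key step removes as much weight as possible at one prescribed point of each set. The remainder then lies in a face that excludes all the prescribed points, except those of participants with no weight left.

**Lemma 5** *Let $E_1,\dots,E_N$ be compact convex sets, let $z_i\in E_i$ and $\lambda_i\ge0$, and let $y\in\sum_i\lambda_iE_i$. There are numbers $\theta_i\in[0,\lambda_i]$ and a list $\omega$ such that*

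$$y\in\sum_i\theta_iz_i+\sum_i(\lambda_i-\theta_i)E_i[\omega],$$

*and $z_i\notin E_i[\omega]$ whenever $\theta_i<\lambda_i$.*

*Proof.* The set

$$\Theta=\Big\{\theta\in\prod_i[0,\lambda_i]\ \Big|\ y-\sum_i\theta_iz_i\in\sum_i(\lambda_i-\theta_i)E_i\Big\}$$

is compact and contains $0$. Choose $\theta\in\Theta$ to maximize $\sum_i\theta_i$. By Lemma 1, there is a list $\omega$ such that $y-\sum_i\theta_iz_i$ is in the relative interior of $\sum_i(\lambda_i-\theta_i)E_i[\omega]$. Relative interiors commute with sums and scalar multiples [13, Corollaries 6.6.1 and 6.6.2]. Therefore

$$y-\sum_i\theta_iz_i=\sum_i(\lambda_i-\theta_i)y_i,\qquad y_i\in\mathrm{ri}\,E_i[\omega].$$

Suppose that $\theta_j<\lambda_j$ and $z_j\in E_j[\omega]$ for some $j$. Since $y_j$ is a relative interior point, we can write $y_j=tz_j+(1-t)y_j'$ with $t\in(0,1)$ and $y_j'\in E_j[\omega]$. Increasing $\theta_j$ by $t(\lambda_j-\theta_j)$ then gives another point of $\Theta$. This contradicts maximality. ■

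**Theorem 1 (Simultaneous Carathéodory Theorem)** *Let $C_1,\dots,C_N\subset\Re^M$ be nonempty compact convex sets of depth at most $d$. For every $y\in C_1+\dots+C_N$, there are $d+1$ rules such that*

$$y\in\sum_{i=1}^N\mathrm{conv}\{C_i[\omega_1],\dots,C_i[\omega_{d+1}]\}.$$

*If the sets are polytopes, each rule can be replaced by one linear function with a unique minimizer on every $C_i$.*

*Proof.* We prove a weighted statement by induction on $d$. Let $y\in\sum_i\lambda_iC_i$ with $\lambda_i\ge0$, and suppose that $C_i$ has depth at most $d$ whenever $\lambda_i>0$. We claim that

$$y\in\sum_i\lambda_i\,\mathrm{conv}\{C_i[\omega_1],\dots,C_i[\omega_{d+1}]\}$$

for suitable rules. When $d=0$, take $\omega_1=\mathbf e$.

Let $d\ge1$. Apply Lemma 5 with $E_i=C_i$ and $z_i=C_i[\mathbf e]$, obtaining $\theta$ and $\omega$. Whenever $\lambda_i-\theta_i>0$, the face $C_i[\omega]$ omits $z_i$, so it has depth at most $d-1$. The induction hypothesis gives rules $\omega_1',\dots,\omega_d'$ with

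$$y-\sum_i\theta_iC_i[\mathbf e]\in\sum_i(\lambda_i-\theta_i)\,\mathrm{conv}\{C_i[\omega][\omega_1'],\dots,C_i[\omega][\omega_d']\}.$$

The rules $\mathbf e,(\omega,\omega_1'),\dots,(\omega,\omega_d')$ prove the claim.

For polytopes, apply Lemma 2 to the vertex sets, with $\eta$ smaller than the distance between any two vertices of the same polytope. ■

The proportions in Theorem 1 depend on $i$, and this freedom is essential. A cube is a sum of $M$ segments, so two rules suffice for each of its points. With common proportions, almost every point would need $M+1$ vertices.

**Theorem 2 (Smooth Penalized Problems)** *For every $\epsilon>0$, there is a scheme with $d+1$ tariffs, all within $\epsilon$ of $\mu^*$, whose every outcome $x$ satisfies*

$$F^*\le F(x)\le Q^*+\frac{\beta MD^2}8+\epsilon\le F^*+\frac{\beta MD^2}8+\epsilon.$$

*If all action sets are finite, the additive term $\epsilon$ can be omitted.*

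*Proof.* By (2) and Theorem 1, Lemma 4 applies with $K=d+1$ and $\rho=0$. Use (4) and take $\eta$ small. If the sets $\mathcal W_i$ are finite and $\eta$ is small enough, every outcome has exactly the costs and impacts of $\check x$. ■

The same construction handles a hard constraint, up to a violation that does not grow with $N$.

**Theorem 3 (Constrained Problems)** *Let $F^*$ be the minimum of $\sum_ip_i(x_i)$ subject to $x_i\in\mathcal X_i$ and $\sum_ig_i(x_i)\in\mathcal A$. Assume that $\mathcal A$ is closed and convex, and that some profile has its aggregate in the interior of $\mathcal A$. There is a multiplier $\mu^*$ with the following property, where $d$ and $D$ refer to the tie sets at $\mu^*$. For every $\epsilon>0$, there is a scheme with $d+1$ tariffs whose every outcome satisfies*

$$\mathrm{dist}\Big(\sum_ig_i(x_i),\mathcal A\Big)\le\frac{\sqrt MD}2+\epsilon,\qquad\sum_ip_i(x_i)\le F^*+\|\mu^*\|\frac{\sqrt MD}2+\epsilon.$$

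*Proof.* Let $(c^*,y^*)$ minimize $c$ over $\mathcal W\cap(\Re\times\mathcal A)$, so that $c^*\le F^*$. The interior point assumption permits the sum rule for normal cones [13, Corollary 23.8.1]. It gives $\mu^*$ such that $(c^*,y^*)$ minimizes $c+\mu^{*T}y$ over $\mathcal W$. Hence (2) and (3) hold.

Theorem 1 and the construction in Lemma 4, which does not use $f$, give $\|\check y-y^*\|\le\sqrt MD/2$. The first bound follows because $y^*\in\mathcal A$, and the second follows from (3). ■

## 4 The Role of the Number of Tariffs

We now determine what is lost with $K\le d$ tariffs. Sampling gives a squared error of order $N^2D^2/K$. This is too large near the threshold, where the correct order at $K=d$ is $N^2D^2/d^2$.

### 4.1 Approximation with Fewer Tariffs

We modify the induction of Theorem 1. When a step would remove little weight, we pass to the smaller faces without spending a rule. This creates an error, but we can make successive errors orthogonal.

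**Theorem 4 (Approximate Simultaneous Carathéodory Theorem)** *Let $C_1,\dots,C_N$ be nonempty compact convex sets of depth at most $d$ and diameter at most $D$. Let $1\le K\le d$ and $r=d+1-K$. For every $y\in\sum_iC_i$, there are $K$ rules such that*

$$\mathrm{dist}\big(y,\mathcal Z(\omega_1,\dots,\omega_K)\big)^2\le N^2D^2\min\Big\{\frac1{2K},\frac{3r}{K^2}\Big\}\le\frac72N^2D^2\Big(\frac1K-\frac1{d+1}\Big).$$

*Proof.* For the last inequality, note that $1/K-1/(d+1)=r/(K(K+r))$. Use the first term of the minimum when $r\ge K/6$, and the second otherwise.

*The bound $1/(2K)$.* Write $y=\mathbf EV$, where $V$ is a finitely supported random extreme point of $\sum_iC_i$. If $V'$ is an independent copy, then

$$\mathbf E\|V-y\|^2=\tfrac12\mathbf E\|V-V'\|^2\le N^2D^2/2.$$

Hence some average of $K$ extreme points has squared distance at most $N^2D^2/(2K)$ from $y$. By Lemma 1, these points have the form $\sum_iC_i[\omega_j]$ for rules $\omega_j$. Their average lies in $\mathcal Z(\omega_1,\dots,\omega_K)$.

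*The bound $3r/K^2$.* We maintain a list $\omega$, weights $\lambda_i\in[0,1]$, a collection $\Omega$ of recorded rules, and a vector $b$. Initially, $\omega$ and $\Omega$ are empty, $\lambda_i=1$ and $b=0$. Once $\Omega$ is nonempty, the updates will preserve

$$b\in\sum_i(1-\lambda_i)\,\mathrm{conv}\{C_i[\omega']\mid\omega'\in\Omega\}.\tag{6}$$

At every moment, write

$$E_i=C_i[\omega],\qquad Y=b+\sum_i\lambda_iE_i,\qquad\rho=\mathrm{dist}(y,Y).$$

Initially, $\rho=0$.

To *align* the state, let $\bar y$ be the projection of $y$ onto $Y$ and append $\bar y-y$ to $\omega$. By Lemma 1(a), this replaces $Y$ by its face $Y[\bar y-y]$. That face contains $\bar y$, and all its points $y'$ satisfy $(\bar y-y)^T(y'-\bar y)=0$. Thus $\rho$ is unchanged, and

$$\|y'-y\|^2=\rho^2+\|y'-\bar y\|^2\qquad\text{for all }y'\in Y.\tag{7}$$

Put $\tau=N/K$ and $s=2r-1$. We perform $K-1+s$ rounds. Each round begins with an alignment. We then apply Lemma 5 to $\bar y-b\in\sum_i\lambda_iE_i$, with $z_i=E_i[\mathbf e]$. This gives $\theta$, a list $\omega'$, and points $y_i\in E_i[\omega']$ with

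$$\bar y=b+\sum_i\theta_iz_i+\sum_i(\lambda_i-\theta_i)y_i.$$

Let $m=\sum_i\theta_i$. There are two cases.

- **Skip.** If $m\le\tau$ and fewer than $s$ skips have occurred, append $\omega'$ to $\omega$ and change nothing else. The point $b+\sum_i\lambda_iy_i$ belongs to both the old and the new $Y$, and it is within $mD$ of $\bar y$. By (7), $\rho^2$ increases by at most $\tau^2D^2$.
- **Record.** Otherwise, add the rule $(\omega,\mathbf e)$ to $\Omega$. Add $\sum_i\theta_iz_i$ to $b$, subtract $\theta_i$ from each $\lambda_i$, and append $\omega'$ to $\omega$. Then (6) holds. The new $Y$ contains $\bar y$, so $\rho$ does not increase.

Exactly $s$ rounds are skips. Indeed, if there were fewer, then at least $K$ recording rounds would each remove weight greater than $\tau$. This exceeds the initial total weight $N$. Hence $K-1$ rules are recorded, and at the end $\rho^2\le s\tau^2D^2$.

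Align once more and take $(\omega,\mathbf e)$ as the $K$th rule. The point

$$y'=b+\sum_i\lambda_iE_i[\mathbf e]$$

belongs to $Y$ and, by (6), to the set $\mathcal Z$ of the $K$ rules. Let $J$ be the set of indices $i$ for which $\lambda_i>0$ and $E_i$ is not a singleton. Then $\|y'-\bar y\|\le D\sum_{i\in J}\lambda_i$.

It remains to bound this weight. Fix $i\in J$. The depth of $E_i$ never increases, and by Lemma 5 it drops in every round with $\theta_i<\lambda_i$. It starts at most $d$ and ends at least $1$. Therefore $\theta_i=\lambda_i$ in at least

$$(K-1+s)-(d-1)=r$$

rounds. All of these rounds are skips, since a recording round with $\theta_i=\lambda_i$ would set $\lambda_i$ to zero. In each of them, $\theta_i$ is at least the final value of $\lambda_i$. Summing over $J$ and over the skips gives

$$r\sum_{i\in J}\lambda_i\le s\tau.$$

Finally, (7) yields

$$\|y'-y\|^2\le\tau^2D^2\Big(s+\frac{s^2}{r^2}\Big)\le3r\tau^2D^2.$$

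For the last step, the expression in parentheses equals $2$ when $r=1$ and $21/4$ when $r=2$. It is at most $2r+3\le3r$ when $r\ge3$. ■

### 4.2 Price of Anarchy with a Given Number of Tariffs

Two examples provide the lower bounds. In both, $p_i=0$, $g_i$ is the identity, and $f(y)=\frac\beta2\|y\|^2$. The action $0$ is available to everyone, so $F^*=0$ and $\mu^*=0$.

**Example 1 (Too few tariffs)** Let $a_1,\dots,a_{d+1}\in\Re^M$ be the vertices of a regular simplex with center $0$ and edge length $D$. Let $\mathcal X_i=\{0,a_1,\dots,a_{d+1}\}$ for all $i$. Every $C_i$ has depth $d$.

At any price, some vertex is a best response. Thus every scheme with $K\le d$ tariffs has an outcome in which each class chooses a single vertex. The aggregate is $N\sum_jt_ja_j$, where $t$ is a probability vector with at most $K$ positive entries. Since

$$\Big\|\sum_jt_ja_j\Big\|^2=\frac{D^2}2\Big(\sum_jt_j^2-\frac1{d+1}\Big)\ge\frac{D^2}2\Big(\frac1K-\frac1{d+1}\Big),$$

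we obtain $L_K\ge\frac14\beta N^2D^2\big(\frac1K-\frac1{d+1}\big)$.

**Example 2 (Personalized prices)** Let $N\ge M$. For $i\le M$, let $\mathcal X_i=\{-\frac D2e_i,0,\frac D2e_i\}$, and for $i>M$, let $\mathcal X_i=\{0\}$. All depths are at most one. At any price, one of the two nonzero actions is a best response for participant $i\le M$. Hence $L_K\ge\beta MD^2/8$ for every $K$, including $K=N$.

**Theorem 5 (Worst-Case Loss)** *Let $N\ge M\ge d\ge1$, $K\ge1$ and $\beta,D>0$, and put $\gamma=\big(\frac1K-\frac1{d+1}\big)_+$. Let $\bar L_K$ be the supremum of $L_K$ over instances of (1) with these values of $N,M,\beta$ whose sets $C_i$ have depth at most $d$ and diameter at most $D$. Then*

$$\max\Big\{\frac{N^2\gamma}4,\frac M8\Big\}\le\frac{\bar L_K}{\beta D^2}\le\frac{7N^2\gamma}4+\frac M8.$$

*In particular, $\bar L_K=\beta MD^2/8$ for all $K\ge d+1$.*

*Proof.* Examples 1 and 2 give the lower bound. For the upper bound, apply Lemma 4 with the rules of Theorem 1 if $K\ge d+1$, and with those of Theorem 4 otherwise. ■

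The two bounds differ by a factor of at most 8. For fixed $M,\beta,D$, the worst-case loss falls from order $N^2$ to a constant when the $(d+1)$th tariff is introduced. Further tariffs do not improve it.

Our last example shows why the classes must be adapted to the participants.

**Example 3 (Consecutive classes)** Let $N$ be a multiple of $M$. Participant $i$ has $p_i=0$ and chooses an impact in $\{0,e_\ell\}$, where $\ell\equiv i\pmod M$. Let $f(y)=\frac12\|y-(N/M)t\|^2$. Here $t\in(0,1)^M$ has distance at least $\delta>0$ from the convex hull of any $M$ vertices of the unit cube. Almost every $t$ has this property for some $\delta$.

We have $Q^*=0$ and $d=D=\beta=1$. By Theorem 2, two tariffs guarantee $F(x)\le M/8$.

Now suppose that there are at most $M$ classes, each consisting of consecutive indices. In some outcome, participants with the same class and the same $\ell$ act alike. A class of size $n_j$ then contributes $(n_j/M)b_j$, where $b_j\in\{0,1\}^M$, up to an error of at most one in each coordinate. The aggregate is therefore at distance at least $\delta N/M-M^{3/2}$ from $(N/M)t$. For fixed $M$, the loss is $\Omega(N^2)$.

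## 5 Computing the Tariffs

For finite action sets, linear programming duality replaces the relative interior argument in Lemma 5. Each round then adds only one vector to the list.

### 5.1 A Tariff Design Algorithm

Suppose that the sets $\mathcal W_i$ are finite, rational and explicitly listed, and that rational $y^*$ and $\mu^*$ are given. If $f$ is a convex quadratic with rational coefficients, these can be found in polynomial time [10].

---

**Algorithm 1** Design of $d+1$ Tariffs

**Input:** $\mathcal W_1,\dots,\mathcal W_N$, $y^*$, $\mu^*$.

1. Compute the tie sets and $d=\max_i\dim C_i$. Set $S_i=\mathcal G_i$, $\lambda_i=1$ and $y=y^*$. Let $\omega$ be empty.
2. For $j=1,\dots,d$:
   - Set $\omega_j=(\omega,\mathbf e)$ and $z_i=S_i[\mathbf e]$.
   - Find a basic optimal solution $t$ of
   $$\max\Big\{\sum_it_i(z_i)\ \Big|\ \sum_i\sum_{a\in S_i}t_i(a)\,a=y,\ \ \sum_{a\in S_i}t_i(a)=\lambda_i\ \ \forall i,\ \ t\ge0\Big\}.$$
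   - Find an optimal solution $(w,\pi)$ of the dual program
   $$\min\Big\{w^Ty-\sum_i\lambda_i\pi_i\ \Big|\ \pi_i\le w^Ta-\mathbf 1[a=z_i]\ \ \forall i,\ \forall a\in S_i\Big\}.$$
   - Subtract $\sum_it_i(z_i)z_i$ from $y$, and subtract $t_i(z_i)$ from each $\lambda_i$. Replace $S_i$ by $S_i[w]$, and append $w$ to $\omega$.
3. Set $\omega_{d+1}=(\omega,\mathbf e)$.
4. Solve (5) with $a_{ij}=\mathcal G_i[\omega_j]$ and $\bar y=y^*$. Choose $\sigma$ as in Lemma 3, with target $y^*$.
5. Writing $\omega_j=(w_{j1},w_{j2},\dots)$, set $\mu_j=\mu^*+\sum_l\epsilon^lw_{jl}$, with $\epsilon$ as specified below.

**Output:** $\mu_1,\dots,\mu_{d+1}$ and $\sigma$.

---

**Theorem 6** *Under the assumptions of this section, Algorithm 1 runs in time polynomial in the input length. All best responses of a participant to its assigned tariff have the same cost and impact. Every outcome satisfies $F(x)\le F^*+\beta MD^2/8$.*

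### 5.2 Proof of Correctness

The first linear program is feasible by (2), and all the programs have bounded feasible sets. Consider one round and suppose that $t_i(a)>0$ for some $a\ne z_i$. Complementary slackness gives $w^Ta=\pi_i$. Dual feasibility then gives

$$w^Ta\le w^Ta'\quad\text{for all }a'\in S_i,\qquad w^Ta\le w^Tz_i-1.$$

Thus $a\in S_i[w]$ and $z_i\notin S_i[w]$.

It follows that the remaining weights are feasible for the next program. It also follows that $\dim\mathrm{conv}(S_i)$ drops for every participant with positive remaining weight. After $d$ rounds, each such $S_i$ is a singleton. Hence $y^*\in\mathcal Z(\omega_1,\dots,\omega_{d+1})$, and Step 4 is feasible.

Under $\mu_j$, the difference between the total costs of two actions of one participant is a polynomial in $\epsilon$. Let $\kappa$ and $\Gamma$ be the smallest and largest absolute values of the nonzero coefficients of all these polynomials. If there are none, put $\kappa=\Gamma=1$. Take $\epsilon=\kappa/(3\Gamma)$. Since $\Gamma\epsilon/(1-\epsilon)<\kappa$, each nonzero polynomial has the sign of its lowest-order nonzero coefficient.

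Every best response to $\mu_j$ is therefore a best response to $\mu^*$ with impact $\mathcal G_i[\omega_j]$. Its private cost is determined by this impact. Lemma 3 and (4) give the bound on $F(x)$.

For the running time, scale the impacts to integers. Every constraint matrix in Step 2 is a submatrix of the first, so all basis determinants have polynomial encoding length. In each round, the common denominator of the right-hand side is multiplied by at most one such determinant. The weights stay in $[0,1]$ and there are $d\le M$ rounds, so all right-hand sides have polynomial length.

The vectors $w$ affect later programs only through the choice of the subsets $S_i$. All programs, including (5), can therefore be solved in polynomial time [14]. The number $\epsilon$ has polynomial length, and each rule has at most $d+M$ entries. The tariffs thus have polynomial length as well. ■

## 6 Concluding Remarks

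We can now answer the question of Section 1. A coordinator who may sort the participants into classes can replace the central selection of actions by $d+1$ nearly equal linear prices. The number of goods affects the residual loss, but it does not affect the number of prices. With one price fewer, the worst-case loss is quadratic in the population.

Two questions remain open. First, for $K\le d$ we have determined the worst-case loss only up to a constant factor. We do not know whether the regular simplex of Example 1 gives the exact coefficient of $N^2$. Second, for sets that are not polytopes, the Carathéodory number can be smaller than the depth plus one [8]. We do not know whether the largest Carathéodory number of the summands can replace $d+1$ in Theorem 1.
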